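\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Kk}{\mathcal K}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Nn}{\mathcal N}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\jb}[1]{\langle#1\rangle}
\newcommand{\MSPEN}{\operatorname{MSPE}_n^{\mathrm{NL}}}
\newcommand{\MSPEO}{\operatorname{MSPE}_n^{\mathrm O}}
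\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Latent Fields Beyond Invertibility:\\
Fixed-Domain Recovery and the Critical Dimensions Two and Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many non-Gaussian random fields have the form $Y=F(Z_1,\ldots,Z_q)$, with
independent Gaussian fields $Z_j$ and a noninvertible scalar function $F$. We
ask when one noise-free realization of $Y$ on a bounded connected open subset
of $\R^d$ determines all the latent fields, up to a rigid motion preserving
$F$. For real-analytic $F$ and a common Mat\'ern correlation with smoothness
$\nu>q+2$, we give a necessary and sufficient condition. Recovery fails
exactly when $F$ factors, on some open set, through fewer than $q$ coordinates
that form a Riemannian submersion ($d=1$), a Riemannian submersion into a flat
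space ($d=2,3$), or a linear map ($d\ge4$). These three conditions are
distinct. Parts of the result need less smoothness: the obstruction in
dimensions $d\le3$ holds for $\nu>d/2$, and an analytic transformation with no
symmetry and no factorization of the first kind reveals its latent fields for
every $\nu>0$. As an application, consider predicting a sum of $q\ge2$ squared
fields at a site outside the closure of the domain. If $\nu>q+2$ and $\nu+d/2$
is not an integer, the conditional mean given the observations is
asymptotically as accurate as the latent-information oracle if and only if
$d\ge4$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A common way to model non-Gaussian spatial data is to combine several Gaussian
fields through a pointwise transformation,
\begin{equation}\label{eq:model}
 Y(s)=F\{Z(s)\},\qquad Z=(Z_1,\ldots,Z_q),\qquad s\in D\subset\R^d .
\end{equation}
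Gamma, Weibull, skew-Gaussian and several copula fields are built in this way;
see \citet{BA2026} and the references there. When $q>1$, each site supplies
one number and carries $q$ unknowns. It is natural to expect that the latent
vector is lost.

\citet{BA2026} measure this loss with an oracle that observes $Z$ at the
sampling sites. Extending the scalar results of \citet{HY2013}, they prove
under regularity conditions that the oracle, the conditional mean given $Y$,
and kriging have the same first-order mean squared prediction error (MSPE) at
a target in a densely sampled domain. Their argument avoids reconstructing
$Z$, and so does not say whether $Z$ is in fact lost in the limit. The answer
matters for inference about the latent fields, and for prediction outside the
sampled domain.

We answer this question for analytic transformations of sufficiently smooth
Mat\'ern fields. Suppose that, on some open set, $F$ is a function of $r<q$
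coordinates $y=(y_1,\ldots,y_r)$. Consider the conditions
\begin{equation}\label{eq:trichotomy}
\begin{array}{ll}
 d=1: & \text{each }\nabla y_a\cdot\nabla y_b\text{ is a function of }y,\\[2pt]
 d=2,3: & \nabla y_a\cdot\nabla y_b=\delta_{ab},\\[2pt]
 d\ge4: & y\text{ is linear}.
\end{array}
\end{equation}
Our main result is that, for smoothness $\nu>q+2$, the field $Y$ determines
$Z$ up to a symmetry of $F$ if and only if no such coordinates exist.
Noninvertibility alone therefore does not hide the latent fields. A sum of
log-Gaussian fields with distinct log-variances determines each summand. The
Gamma field $|Z|^2$, $q\ge2$, hides the direction of $Z$ in dimensions one to
three, but determines $Z$ up to a single orthogonal matrix from dimension four
on. Some polynomials hide their latent fields on the line and reveal them in
the plane.

The closest precedents concern diffusions in one time parameter. Quadratic
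variation is known to reveal information absent from the observed value. This
underlies the study of quadratic Brownian filtrations by \citet{Yor1979} and
filtering with exact observations or signal-dependent noise
\citep{JL1997,CKX2009}; \citet{CD2026} give a recent application. In the
opposite direction, the classical skew-product representation shows that the
modulus of Brownian motion does not determine its angular part. For random
fields, \citet{CW2004} study quadratic variations of scalar transformations,
and \citet{AC2009} use quadratic variations to recover a deformation of the
index space. Our Proposition~\ref{prop:sitewise} adapts these ideas. To our
knowledge, the rigidity results for $d\ge2$, the obstruction for non-Markov
fields, and the resulting classification are new. Dimension four is already
known to be critical for estimating the range of a Gaussian Mat\'ern field
\citep{Zhang2004,Anderes2010,BK2023}. A comparison of orders like the one in
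that problem appears here, although the unknown is now a whole sample path.

The proof has two parts. Quadratic variations at frequency $\lambda$ have an
expansion in powers of $\lambda^{-1}$, with relative noise $\lambda^{-d/2}$.
The term of order $N$ can thus be read from one realization when $d\ge2N$. We
isolate the useful part of that term by continuing it to complex frequencies
of zero length, and apply it repeatedly to differential identities satisfied
by two latent paths with the same image. For the converse, we construct a
vector field on path space that moves $Z$ and leaves $Y$ fixed. Under
\eqref{eq:trichotomy} it is an infinitesimal rotation of the Cameron--Martin
space up to Hilbert--Schmidt and shift terms, which permits Gaussian
integration by parts. This construction borrows the rotations of
\citet{Driver1992} and \citet{CM1996} and the paracontrolled expansions of
\citet{GIP2015}.

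Section~\ref{sec:setup} defines recoverability. Section~\ref{sec:main} states
the results, Section~\ref{sec:examples} applies them to specific models, and
Section~\ref{sec:discussion} discusses their scope. The appendices contain the
proofs.

\section{Model and recoverability}\label{sec:setup}

Throughout, $D\subset\R^d$ is nonempty, bounded, open and connected, and
$|\cdot|$ is the Euclidean norm. The components of $Z$ are independent
standardized stationary Gaussian fields with Mat\'ern correlation $\rho$,
whose spectral density is
\begin{equation}\label{eq:matern}
 f(\xi)\propto(\ell_0^{-2}+|\xi|^2)^{-m},\qquad m=\nu+d/2,\qquad \nu,\ell_0>0 .
\end{equation}
We use continuous versions. The function $F$ in \eqref{eq:model} is known,
Borel, and not almost everywhere constant. Let $\Mm$ be the set of quotients
of real-analytic functions on $\R^q$. It is a field closed under
differentiation, and each nonzero element is analytic and nonzero outside a
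closed null set. The recovery results assume $F\in\Mm$, which covers both
analytic transformations and ratio constructions.

Let $\mathcal G$ be the completed $\sigma$-field generated by $Y(s)$, $s\in D$.
Since $Y$ is continuous in probability, observations at any dense sequence of
sites generate $\mathcal G$. Write $\Sym(F)$ for the group of rigid motions
$g(z)=Oz+b$, with $O$ orthogonal, such that $F\circ g=F$ almost everywhere.
The data cannot distinguish a path $Z$ from $gZ$.

\begin{definition}\label{def:recoverable}
Two copies $Z,Z'$ of the latent field on a common probability space
\emph{match} if $F\{Z(s)\}=F\{Z'(s)\}$ almost surely for each $s\in D$. The
latent field is \emph{recoverable} if, for any matching copies, almost surely
$Z'=gZ$ throughout $D$ for some $g\in\Sym(F)$.
\end{definition}

Here $g$ may be random but does not depend on the site. Copies that are
conditionally independent given $\mathcal G$ match. Recoverability therefore
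implies that every measurable $\Sym(F)$-invariant functional of $Z|_D$ is
$\mathcal G$-measurable. If such a functional is square integrable, its
conditional mean along any nested dense design converges to it in $L^2$.

\section{Recovery and its obstructions}\label{sec:main}

We first name the conditions in \eqref{eq:trichotomy}. We then give one
sufficient condition for recovery and one for its failure, both under weak
smoothness assumptions. The main theorem closes the gap between them.

\begin{definition}\label{def:reduction}
A \emph{reduction} of $F$ on a nonempty open set $U\subset\R^q$ is a smooth
map $y:U\to\R^r$, $1\le r<q$, with linearly independent gradients, such that
$F=\varphi\circ y$ on $U$ for a Borel function $\varphi$. It is
\emph{transnormal} if every $\nabla y_a\cdot\nabla y_b$ is a function of $y$,
\emph{Euclidean} if $\nabla y_a\cdot\nabla y_b=\delta_{ab}$, and \emph{linear}
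if it is Euclidean and $y$ is linear. A \emph{$d$-reduction} is a transnormal
reduction when $d=1$, a Euclidean reduction when $d=2,3$, and a linear
reduction when $d\ge4$.
\end{definition}

A transnormal reduction is a Riemannian submersion for a suitable metric on
its image. For a Euclidean reduction that metric is the standard flat one. The
map $y(z)=|z|$ is Euclidean but not linear when $q\ge2$.

Put $\Gamma(a,b)=\nabla a\cdot\nabla b$, and let $\mathcal A_F$ be the
smallest set of functions containing $F$ and closed under $\Gamma$. Quadratic
covariation reveals $a(Z)$ for every $a\in\mathcal A_F$, with the following
consequence.

\begin{proposition}\label{prop:sitewise}
Let $F\in\Mm$. Then $F$ has no transnormal reduction if and only if the
gradients of $\mathcal A_F$ span $\R^q$ at some point. In that case, for every
$d\ge1$ and $\nu>0$, matching copies almost surely satisfy $Z'(s)=g(s)Z(s)$ on
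a dense open set of sites, with $g(s)\in\Sym(F)$ locally constant. If also
$\Sym(F)$ is trivial, then $Z|_D$ is $\mathcal G$-measurable.
\end{proposition}

The next result shows that a $d$-reduction leaves continuous uncertainty in
arbitrarily small regions, even when the latent field is revealed everywhere
else. It does not require $F\in\Mm$.

\begin{proposition}\label{prop:hidden}
Suppose that $F$ has a $d$-reduction on $U$. If this reduction is not linear,
suppose also that $\nu>d/2$. Let $B\subset D$ be an open ball centered at
$s_0$. Almost surely, the conditional law of $Z(s_0)$ given $\mathcal G$ and
$Z|_{D\setminus B}$ has no atom in $U$. In particular, $Z$ is not recoverable.
\end{proposition}

For $d\ge2$, these propositions leave open the transformations that have a
transnormal reduction but no $d$-reduction. For them, $\mathcal A_F$ yields
fewer than $q$ independent functions of $Z(s)$. The missing information can
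nevertheless be obtained from spatial derivatives.

\begin{theorem}\label{thm:main}
Let $d,q\ge1$, let $F\in\Mm$ be nonconstant, and let $\nu>q+2$. The latent
field is recoverable if and only if $F$ has no $d$-reduction.
\end{theorem}

\begin{remark}\label{rem:test}
For $d\ge2$ the criterion can be checked in finitely many steps. For a field
$\Pi(z)$ of orthogonal projections on $\R^q$, with directional derivatives
$\nabla_u\Pi$, define the vector-valued form
\begin{equation}\label{eq:torsion}
 \mathsf T(u,v)=\Pi\{(\nabla_u\Pi)v-(\nabla_v\Pi)u\}
\end{equation}
and the positive semidefinite matrices
\begin{equation}\label{eq:forms}
 u\tp Q_\Pi u=\sum_{j=1}^q|\mathsf T(u,e_j)|^2,\qquad
 u\tp R_\Pi u=\tr\{(\nabla_u\Pi)^2\}.
\end{equation}
Start with the projection onto the span of $\nabla F$. Repeatedly replace
$\Pi$ by the projection onto the range of $\Pi+Q_\Pi$ if $d=2,3$, or of
$\Pi+Q_\Pi+R_\Pi^2$ if $d\ge4$, ignoring the null set where the rank drops.
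After at most $q-1$ steps this stops at some $\Pi_\star$. The proof of
Theorem~\ref{thm:main} shows that $F$ has no $d$-reduction exactly when
$\Pi_\star=I_q$.
\end{remark}

We now return to prediction. Suppose that $\E Y(s)^2<\infty$, and let
$s_1,s_2,\ldots$ be dense in $D$. Following \citet{BA2026}, let $\MSPEN$ be
the MSPE of the conditional mean of $Y(s_\star)$ given
$Y(s_1),\ldots,Y(s_n)$, and let $\MSPEO$ be the corresponding MSPE given
$Z(s_1),\ldots,Z(s_n)$. Their comparison concerns targets in the sampled
domain. Outside it, the answer depends on the dimension.

\begin{corollary}\label{cor:prediction}
Let $s_\star\notin\overline D$.
\begin{enumerate}[label=(\alph*)]
\item If $Z$ is recoverable and every element of $\Sym(F)$ fixes the origin,
then $\MSPEN/\MSPEO\to1$. This holds for $F(z)=|z|^2$ when $d\ge4$ and
$\nu>q+2$.
\item If $F(z)=|z|^2$, $q\ge2$, $d\le3$, $\nu>d/2$, and $\nu+d/2$ is not an
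integer, then $\lim_n\MSPEN/\MSPEO>1$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}

Apart from the sum of log-Gaussian fields and the quartic field, the models
below are among those considered by \citet{BA2026}. Composing $F$ with a
strictly increasing function changes neither its symmetries nor its matching
copies.

\subsection{Recovery in every dimension}

For spatial-scale modulation, $F(z)=z_1e^{\omega z_2}$ with $\omega\ne0$, we
have $\Gamma(F,F)-\omega^2F^2=e^{2\omega z_2}$. The functions $F$ and
$\Gamma(F,F)$ thus have independent gradients and separate points. Since
symmetries preserve every element of $\mathcal A_F$, the group $\Sym(F)$ is
trivial. By Proposition~\ref{prop:sitewise}, both latent fields are determined
for every $d$ and $\nu$.

The same conclusion holds for $F(z)=\sum_{j=1}^qe^{\omega_jz_j}$ with distinct
$\omega_j>0$. Put $x_j=\omega_j^2e^{\omega_jz_j}$ and
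$a_k=\sum_j\omega_j^{-2}x_j^k$. Then $F=a_1$ and $\Gamma(F,a_k)=ka_{k+1}$.
Where the $x_j$ are distinct, $a_1,\ldots,a_q$ have independent gradients by
the Vandermonde determinant. There the moments $a_k$ also determine the
measure $\sum_j\omega_j^{-2}\delta_{x_j}$, and hence $z$.

For the product $F(z)=z_1z_2$ we have $\Gamma(F,F)=|z|^2$, so there is again
no transnormal reduction.

\subsection{Recovery from dimension two}

Write $z=(w_1,w_2)\in\R^2\times\R^2$, put $a=|w_1|^2$, $b=|w_2|^2$,
$c=w_1\cdot w_2$, and take the quartic $F=ac$. Since
\[
 \Gamma(a,a)=4a,\quad\Gamma(b,b)=4b,\quad\Gamma(c,c)=a+b,\quad
 \Gamma(a,b)=0,\quad\Gamma(a,c)=\Gamma(b,c)=2c,
\]
the map $(a,b,c)$ is a transnormal reduction where $w_1,w_2$ are linearly
independent. Moreover,
\[
 F_1:=\Gamma(F,F)=8ac^2+a^3+a^2b,\qquad
 \Gamma(F,F_1)=4F\,(20c^2+9a^2+7ab).
\]
At $a=1$, $c=0$, the Jacobian of $F$, $F_1$ and the last factor with respect
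to $(a,b,c)$ has modulus $3+7b$. At generic points, the gradients of any
transnormal reduction therefore span the same space as
$\nabla a,\nabla b,\nabla c$. This space is the orthogonal complement of
$(Jw_1,Jw_2)$, where $J$ is rotation by a right angle. For a Euclidean
reduction it would be closed under Lie brackets, by Lemma~\ref{lem:hessians}.
But the bracket of $\nabla a$ and $\nabla c$ is $2(-w_2,w_1)$, whose inner
product with $(Jw_1,Jw_2)$ is $-4w_2\cdot Jw_1\ne0$. Thus, for $\nu>6$, the
four latent fields are recoverable exactly when $d\ge2$.

\subsection{Recovery from dimension four}

The Gamma and Weibull fields are strictly increasing functions of $|z|^2$,
with $q\ge2$. They have the Euclidean reduction $|z|$ and no linear reduction.
The Beta and Clayton-like fields are strictly increasing functions of
$|w_1|^2/|z|^2$, where $z=(w_1,w_2)$ is split into two blocks. For $q\ge3$
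they have the Euclidean reduction $(|w_1|,|w_2|)$. A linear reduction would,
by analyticity, make this ratio invariant under translation along some vector
$e$. Evaluating it at $z+te$ and letting $t\to\infty$ would then make it
constant.

Finally, the skew-Gaussian transformation $\delta|z_1|+\tau z_2$ has a linear
reduction on a half-plane, so Proposition~\ref{prop:hidden} applies for all
$d$ and $\nu$. Table~\ref{tab:models} collects the conclusions.

\begin{table}[ht]
\centering\small
\caption{Recoverability for Mat\'ern smoothness $\nu>q+2$.}
\label{tab:models}
\begin{tabular}{@{}llll@{}}
\toprule
Field & $q$ & Strongest type of reduction & Recoverable\\
\midrule
Scale modulation, product & $2$ & none of the three & for all $d$\\
Sum of log-Gaussian fields & any & none of the three & for all $d$\\
Quartic & $4$ & transnormal & exactly for $d\ge2$\\
Gamma, Weibull & $\ge2$ & Euclidean & exactly for $d\ge4$\\
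Beta, Clayton-like & $\ge3$ & Euclidean & exactly for $d\ge4$\\
Skew-Gaussian & $2$ & linear & for no $d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Scope and limitations}\label{sec:discussion}

The results concern exact observations, a known transformation, and
independent latent fields with a common Mat\'ern correlation. They describe
the information available in the limit and give no rate of recovery. At the
critical dimensions two and four, the proof averages over dyadic frequency
bands, of which a finite sample resolves only a few.

The bound $\nu>q+2$ allows spatial derivatives of $Z$ to span the latent
space. We do not claim that it is sharp. For $\nu\le q+2$, we do not decide
the case of a transformation with a transnormal reduction but no
$d$-reduction, such as the Gamma field in dimension four. In that range
Proposition~\ref{prop:sitewise} also allows the symmetry to change from one
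region to another. Nonlinear reductions with $\nu\le d/2$ are not covered by
Proposition~\ref{prop:hidden}. The noninteger condition in
Corollary~\ref{cor:prediction}(b) is used to ensure that the limiting kriging
weights do not vanish inside $D$.

\appendix
\section*{Organization of the appendices}

Appendix~\ref{app:relations} shows what quadratic variations imply about a
differential identity between two latent paths. Appendix~\ref{app:shared}
applies this to fields of projections. Appendix~\ref{app:ibp} constructs the
integration by parts used for nonrecovery. Appendix~\ref{app:proofs} proves
the statements of Section~\ref{sec:main} in order. Constants $C$ may vary from
line to line, and $\jb n=(1+|n|^2)^{1/2}$.

\section{Differential relations between latent paths}\label{app:relations}

\subsection{Periodic representation and paraproducts}

We use the periodization of \citet{BCM2018}. Let $\chi$ be even and smooth,
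equal to one on the unit ball and zero outside the ball of radius two. As
$L\to\infty$, $\{1-\chi(\cdot/L)\}\rho$ tends to zero in the Schwartz space.
For large $L$, the spectral density of $\chi(\cdot/L)\rho$ is therefore at
least $f/2$ and differs from $f$ by a Schwartz function. Periodizing with
period $4L$ gives a stationary Gaussian field with the law of $Z$ on a
neighbourhood of $\overline D$. After rescaling space, we may thus assume that
$Z$ lives on $\TT=\R^d/2\pi\mathbb Z^d$, with Fourier variances $f_k>0$
satisfying
\begin{equation}\label{eq:fk}
 f_k=c|k|^{-2m}\{1+c'|k|^{-2}+O(|k|^{-4})\},\qquad c>0 .
\end{equation}
A second copy $Z'$ is extended in the same way on an enlarged probability
space.

Let $\mathrm D=-\ii\nabla$ and $S_j=\phi(\mathrm D/2^j)$, where $\phi$ is
smooth, radially nonincreasing, equal to one for $|\xi|\le1$ and zero for
$|\xi|\ge2$. Put $\Delta_0=S_0$, $\Delta_j=S_j-S_{j-1}$, and
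\[
 \|u\|_t=\sup_j2^{jt}\|\Delta_ju\|_\infty,\qquad
 T_au=\sum_{j\ge3}S_{j-3}a\,\Delta_ju .
\]
The space $\Cc^t$ with norm $\|\cdot\|_t$ is the H\"older space for noninteger
$t>0$. It embeds in the Sobolev space $H^{t'}$ for $t'<t$. Almost surely
$Z\in\Cc^\sigma$ for all $\sigma<\nu$. We use the following standard facts,
valid for $t,t'>0$ \citep[see][]{Bony1981,BCD2011}.
\begin{enumerate}[label=(P\arabic*)]
\item $\|T_au\|_t\le C\|a\|_\infty\|u\|_t$ and
$\|uv-T_uv-T_vu\|_{t+t'}\le C\|u\|_t\|v\|_{t'}$.
\item $\|T_aT_bu-T_{ab}u\|_{t+t'}\le C\|a\|_{t'}\|b\|_{t'}\|u\|_t$.
\item For smooth $g$ and vector-valued $u$, the remainder
$g(u)-T_{Dg(u)}u$ is bounded in $\Cc^{2t}$ when $u$ is bounded in $\Cc^t$.
\item If $\|\partial^\alpha u_j\|_\infty\le2^{j(|\alpha|-t)}$ for
$|\alpha|\le t+1$ and $j\ge0$, then $\|\sum_ju_j\|_t\le C$.
\end{enumerate}
The $n$th derivative of the remainder in (P3), in directions $h_1,\ldots,h_n$,
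is the same remainder for the function $D^ng(u)[h_1,\ldots,h_n]$ of
$(u,h_1,\ldots,h_n)$. By (P3) and Taylor's formula, the remainder is therefore
a smooth map $\Cc^t\to\Cc^{2t}$, with derivatives bounded on bounded sets.

\subsection{The symbol identities}

Write $j^kz=(\partial^\alpha z)_{|\alpha|\le k}$. A \emph{relation of order
$k$} between paths $z,z'$ on an open set $D_0$ is an identity
\[
 a\{j^kz(s)\}=a'\{j^kz'(s)\},\qquad s\in D_0,
\]
where $a,a'$ are real and smooth near the relevant values. Let
$P_\alpha(s)\in\R^q\times\R^q$ be the pair of gradients of $a$ and $a'$ with
respect to $\partial^\alpha z$ and $\partial^\alpha z'$, evaluated along the
paths. The \emph{symbol} of the relation is
$P(s,\xi)=\sum_{|\alpha|=k}P_\alpha(s)\xi^\alpha$. Define
\[
 [(x,x'),(w,w')]=x\cdot w-x'\cdot w',
\]
extended bilinearly to complex vectors. Call $\zeta\in\mathbb C^d$ \emph{null}
if $\sum_i\zeta_i^2=0$, and put
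$\partial_\zeta=\sum_i\zeta_i\,\partial/\partial s_i$.

\begin{lemma}\label{lem:symbols}
There is a set of paths of probability one with the following property. Let
$z,z'$ belong to it, and let $P,Q$ be the symbols of any two relations between
them on $D_0$, of orders $k,l$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu>\max(k,l)$, then $[P(s,\xi),Q(s,\xi)]=0$ for $s\in D_0$ and all
$\xi$. When $k,l\ge1$, this remains true if the relations have additional
arguments that are locally in $\Cc^\sigma$ for every $\sigma<\nu$.
\item If $N\in\{1,2\}$, $d\ge2N$ and $\nu>\max(k,l)+N$, then
$[\partial_\zeta^NP(s,\zeta),Q(s,\zeta)]=0$ for $s\in D_0$ and all null
$\zeta$.
\item An analytic function that vanishes on $z(D_0)$ vanishes on a
neighbourhood of $z(D_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: typical paths.}
Choose a countable family $\mathcal T$ of real smooth functions compactly
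supported in $\{1<|\xi|<2\}$ and dense in $L^2$ of that annulus. We take it
closed under differentiation and multiplication by monomials, and containing,
for each member, a function equal to one near its support. For $\lambda=2^j$
and $\psi\in\mathcal T$, put $z^\psi=\lambda^\nu\psi(\mathrm D/\lambda)z$. By
\eqref{eq:fk} and Poisson summation,
$\E\{Z^\psi(Z^{\tilde\psi})^*\}=c_jI_q$, where
\begin{equation}\label{eq:cj}
 c_j=c\int\psi\tilde\psi\,|\xi|^{-2m}(1+c'\lambda^{-2}|\xi|^{-2})\dd\xi
 +O(\lambda^{-4}).
\end{equation}
Let $\Xi_j=Z^\psi(Z^{\tilde\psi})^*-c_jI_q$. By Wick's formula, each Fourier
coefficient of $\Xi_j$ has variance at most
$C\lambda^{4\nu+d-4m}=C\lambda^{-d}$, and those with $|n|>4\lambda$ vanish.
For $0\le N\le d/2$ and $t>N$,
\[
 \E\|\Xi_j\|_{H^{-t}}^2\le C\lambda^{-d}\sum_{|n|\le4\lambda}\jb n^{-2t}
 \le C\lambda^{-2N}.
\]
The $\Xi_j$ are centered and independent, because they involve disjoint
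annuli. The strong law in the Hilbert space $H^{-t}$ gives, almost surely,
\begin{equation}\label{eq:cesaro}
 \frac1J\sum_{j\le J}2^{jN}\int g\,\Xi_j\dd s\longrightarrow0
 \qquad\text{for all }g\in\textstyle\bigcup_{t>N}\Cc^t .
\end{equation}
We retain the paths in $\bigcap_{\sigma<\nu}\Cc^\sigma$ that satisfy
\eqref{eq:cesaro} for all $\psi,\tilde\psi\in\mathcal T$ and all integers
$0\le N\le d/2$. The rest of the proof is deterministic.

\emph{Step 2: expansion of one side of a relation.}
Take $N=0$ in case (a). Choose $0<2\epsilon<\delta<1$ so that
$\sigma=\nu-\epsilon$ satisfies $\sigma-\max(k,l)>N+\delta$. The claims are
local, so we may use cutoffs to make all functions globally defined. Let
$p_\alpha\in\Cc^{\sigma-k}$ be the first component of $P_\alpha$, and let
$\tilde\Delta=\sum_{|i-j|\le4}\Delta_i$. By (P3) and the bound
$\|S_ip_\alpha-p_\alpha\|_\infty\le C2^{-i(\sigma-k)}$,
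\[
 \psi(\mathrm D/\lambda)a(j^kz)
 =\sum_\alpha\psi(\mathrm D/\lambda)
   (p_\alpha\cdot\tilde\Delta\partial^\alpha z)+O(\lambda^{-2(\sigma-k)})
\]
uniformly on $\TT$. Expand $p_\alpha$ to order $N$ under the convolution
kernel of $\psi(\mathrm D/\lambda)$. Since
$\|\tilde\Delta\partial^\alpha z\|_\infty\le C\lambda^{k-\sigma}$, this gives
\begin{equation}\label{eq:expansion}
 \lambda^{\nu-k}\psi(\mathrm D/\lambda)a(j^kz)
 =\sum_{|\alpha|\le k,\,|\gamma|\le N}
 \frac{\ii^{|\alpha|-|\gamma|}}{\gamma!\,\lambda^{k-|\alpha|+|\gamma|}}\,
 \partial^\gamma p_\alpha\cdot z^{\xi^\alpha\partial^\gamma\psi}
 +O(\lambda^{\epsilon-N-\delta}).
\end{equation}
Every filtered path here is $O(\lambda^\epsilon)$. An additional argument in
(a) contributes $O(\lambda^{\epsilon-k})$, which is absorbed in the remainder.

\emph{Step 3: comparison of the two sides.}
Multiply \eqref{eq:expansion} by the conjugate of the corresponding expansion
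for the second relation, formed with $\tilde\psi$ equal to one near the
support of $\psi$. Integrate against a smooth function $\chi$ compactly
supported where the relations hold. The kernels decay rapidly, so the results
for $z$ and $z'$ differ by less than any power of $\lambda^{-1}$.

The remainders, and the terms carrying a factor $\lambda^{-n}$ with $n>N$, are
$o(\lambda^{-N})$. A term carrying $\lambda^{-n}$ with $n\le N$ has a
coefficient in $\Cc^{N-n+\delta}$. By \eqref{eq:cesaro}, its product of
filtered paths may be replaced by the mean \eqref{eq:cj}, with an error that
tends to zero in Ces\`aro mean after multiplication by $\lambda^N$.
Subtracting the results for $z$ and $z'$, and multiplying by $\lambda^N$, we
obtain a polynomial in $\lambda=2^j$ that tends to zero in Ces\`aro mean. All
its coefficients must vanish.

The leading coefficient is a nonzero multiple of
$\iint\chi\psi\,[P,Q]\,|\xi|^{-2m}\dd\xi\dd s$. Varying $\chi$ and $\psi$
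proves (a), since $[P,Q]$ is a polynomial in $\xi$.

For (b), consider the constant coefficient. The correction $c'$ in
\eqref{eq:cj} can enter it only multiplied by $[P,Q]=0$, and terms containing
a derivative of $\tilde\psi$ have mean zero. Integrating by parts in $\xi$ and
varying $\chi,\psi$, we find
\[
 \sum_{|\gamma|+(k-|\alpha|)+(l-|\beta|)=N}
 \frac{\ii^{|\alpha|-|\beta|+|\gamma|}}{\gamma!}\,
 [\partial^\gamma P_\alpha,Q_\beta]\,
 \partial_\xi^\gamma\bigl(\xi^{\alpha+\beta}|\xi|^{-2m}\bigr)=0
\]
on the annulus. Multiplication by $|\xi|^{2m+2N}$ turns this into a polynomial
identity, valid on $\mathbb C^d$. The terms with $|\gamma|<N$ are divisible by
$\sum_i\xi_i^2$. Those with $|\gamma|=N$ have $|\alpha|=k$ and $|\beta|=l$,
and their last factor becomes
\[
 (-2)^Nm(m+1)\cdots(m+N-1)\,\xi^{\alpha+\beta+\gamma}
 \quad\text{modulo }\textstyle\sum_i\xi_i^2 .
\]
Evaluate at a null vector and use
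$\sum_{|\gamma|=N}\zeta^\gamma\partial^\gamma/\gamma!=\partial_\zeta^N/N!$.
This proves (b).

For (c), apply (a) to the relation $a(z)=0$. It gives $\nabla a(z)=0$ on
$D_0$. By iteration all derivatives of $a$ vanish along the path, and
analyticity completes the proof.
\end{proof}

For $d\ge2$, null vectors span $\mathbb C^d$, and those with no zero
coordinate are dense among them. Monomial factors in the symbols may therefore
be cancelled in both (a) and (b).

\section{Quadratic forms shared by matching copies}\label{app:shared}

In this appendix $d\ge2$, $\nu>q+2$, and $Z,Z'$ are fixed matching copies. All
matrix fields on $\R^q$ have entries in $\Mm$. Almost surely, both paths avoid
a given closed null subset of $\R^q$ on a dense open set of sites, and we
restrict to such sets as needed. Call a symmetric matrix field $Q$
\emph{shared} if almost surely, on a dense open subset of $D$,
\[
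 (\partial_\eta Z)\tp Q(Z)\,\partial_\eta Z
 =(\partial_\eta Z')\tp Q(Z')\,\partial_\eta Z'
 \qquad\text{for all }\eta\in\R^d .
\]
Sums of shared fields are shared.

\begin{lemma}\label{lem:range}
If $Q$ is positive semidefinite and shared, so is the orthogonal projection
onto its range.
\end{lemma}

\begin{proof}
Write the characteristic polynomial of $Q$ over $\Mm$ as $t^{q-r}\pi(t)$ with
$\pi(0)\ne0$. Off a closed null set the projection equals $I_q-\pi(Q)/\pi(0)$,
so its entries lie in $\Mm$. If $Q^k$ is shared, the corresponding relation
has symbol $2(\xi\cdot\eta)(Q^k\partial_\eta Z,Q^k\partial_\eta Z')$. Pairing
it with the relation for $Q$ in Lemma~\ref{lem:symbols}(a) shows that
$Q^{k+1}$ is shared on the same open set. At a given site, now apply a
polynomial that vanishes at zero and equals one at all nonzero eigenvalues of
$Q(Z)$ and $Q(Z')$.
\end{proof}

\begin{lemma}\label{lem:step}
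Let $\Pi$ be a shared field of orthogonal projections of rank $r\ge1$. Then
$Q_\Pi$ is shared, and so is $R_\Pi^2$ if $d\ge4$. If $\Pi=I_q$, then almost
surely $Z'=g(s)Z$ on a dense open set, with $g(s)$ a locally constant rigid
motion.
\end{lemma}

\begin{proof}
Put $W=(Z,Z')$, $\bPi=\Pi(Z)\oplus\Pi(Z')$, and
\[
 A_k=(\bPi\partial_1)^kW,\qquad B_k=(\bPi\partial_2)^kW,\qquad 1\le k\le r .
\]
These fields are of class $C^2$. The difference $A_k-\bPi\partial_1^kW$
involves only derivatives of order less than $k$, and similarly for $B_k$.

\emph{Step 1: higher derivatives.}
We prove by induction that
\begin{equation}\label{eq:induction}
 [A_k,A_k]=[B_k,B_k]=0 .
\end{equation}
For $k=1$ this is the hypothesis. Suppose it holds for some $k<r$. The two
identities are relations of order $k$, with symbols $2\xi_1^kA_k$ and
$2\xi_2^kB_k$. Lemma~\ref{lem:symbols}(b) with $N=1$ gives
$[\partial_iA_k,B_k]=0$ for all $i$. Hence
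\[
 0=\partial_2[\partial_1A_k,B_k]-\partial_1[\partial_2A_k,B_k]
 =[\partial_1A_k,\partial_2B_k]-[\partial_2A_k,\partial_1B_k].
\]
This is a relation of order $k+1$, with symbol
\[
 \bPi\bigl(\xi_1^{k+1}\partial_2B_k+\xi_2^{k+1}\partial_1A_k
 -\xi_1^k\xi_2\,\partial_1B_k-\xi_1\xi_2^k\,\partial_2A_k\bigr).
\]
At the second and first coordinate vectors the symbol equals $A_{k+1}$ and
$B_{k+1}$, respectively. Lemma~\ref{lem:symbols}(a) gives
\eqref{eq:induction} for $k+1$.

\emph{Step 2: a parallel isometry.}
Apply Lemma~\ref{lem:symbols} to the relations $[A_k,A_k]=0$ and
$[\bPi\partial_iW,\bPi\partial_iW]=0$. For $k,l\le r$ and $i\le d$,
\begin{equation}\label{eq:gram}
 [A_k,A_l]=[\partial_iA_k,A_l]=[\bPi\partial_iW,A_l]=0 .
\end{equation}
Write $A_k=(a_k,a_k')$. At a fixed site
$(Z,\partial_1Z,\ldots,\partial_1^rZ)$ has a density, so the triangular form
of the $a_k$ makes them almost surely a basis of the range of $\Pi(Z)$. The
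same holds for the $a_k'$. On a dense open set, $a_k\mapsto a_k'$ therefore
defines an isometry $O(s)$ between the two ranges. Let $\Nn(s)$ be its graph.
A vector in the range of $\bPi$ that is $[\,,]$-orthogonal to $\Nn$ lies in
$\Nn$. Thus \eqref{eq:gram} says that $\bPi\partial_iW\in\Nn$, and that
$\bPi\partial_i$ maps sections of $\Nn$ to sections of $\Nn$. If $\Pi=I_q$,
these statements read $\partial_iZ'=O\partial_iZ$ and $\partial_iO=0$, which
proves the last assertion.

In general, choose smooth local orthonormal frames for the range of $\Pi$ near
$Z(s)$ and near $Z'(s)$. The matrix of $O$ in these frames satisfies
$\partial_iO=O\omega_i-\omega_i'O$, where the connection matrices
$\omega_i,\omega_i'$ are smooth functions of $j^1Z,j^1Z'$. Bootstrapping this
equation shows that $O$ is locally in $\Cc^\sigma$ for every $\sigma<\nu$.

\emph{Step 3: the form $Q_\Pi$.}
Let $\eta,\eta'\in\R^d$ be orthonormal. By Step 2,
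$\bPi\partial_\eta\bPi\partial_{\eta'}W-\bPi\partial_{\eta'}\bPi\partial_\eta W$
lies in $\Nn$. In the notation \eqref{eq:torsion}, this means
\[
 O\,\mathsf T(\partial_\eta Z,\partial_{\eta'}Z)
 =\mathsf T(\partial_\eta Z',\partial_{\eta'}Z').
\]
Each of the $r$ components is a relation of order one with the additional
argument $O$. At $\xi=\eta'$, its symbol consists of the corresponding rows of
the linear maps $O\,\mathsf T(\partial_\eta Z,\cdot)$ and
$\mathsf T(\partial_\eta Z',\cdot)$. By Lemma~\ref{lem:symbols}(a), these rows
have equal norms. Summing their squares shows that $Q_\Pi$ is shared.

\emph{Step 4: the form $R_\Pi^2$.}
Let $d\ge4$ and let $\zeta$ be null. Lemma~\ref{lem:symbols}(b) with $N=2$
gives $[\partial_\zeta^2A_k,A_l]=0$, so
$[\partial_\zeta A_k,\partial_\zeta A_l]=0$ by \eqref{eq:gram}. In the
decomposition
$\partial_\zeta A_k=\bPi\partial_\zeta A_k+(\partial_\zeta\bPi)A_k$, the first
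term lies in the complexification of $\Nn$ and the second in the kernel of
$\bPi$. Hence $[(\partial_\zeta\bPi)A,(\partial_\zeta\bPi)A]=0$ for all
$A\in\Nn$. Sum over $A=(a,Oa)$, with $a$ running through an orthonormal basis.
Since $\tr\{\Pi(\nabla_u\Pi)^2\}=\frac12\tr\{(\nabla_u\Pi)^2\}$, we obtain
\[
 (\partial_\zeta Z)\tp R_\Pi(Z)\,\partial_\zeta Z
 =(\partial_\zeta Z')\tp R_\Pi(Z')\,\partial_\zeta Z' .
\]
Take $\zeta=\eta+\ii\eta'$. The imaginary part is a relation of order one
whose symbol at $\xi=\eta'$ is
$2(R_\Pi\partial_\eta Z,R_\Pi\partial_\eta Z')$. By
Lemma~\ref{lem:symbols}(a), $R_\Pi^2$ is shared.
\end{proof}

\begin{lemma}\label{lem:fixed}
If the projection $\Pi_\star$ of Remark~\ref{rem:test} is not $I_q$, then $F$
has a $d$-reduction.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_\star$ and work near a generic point. Call its range horizontal
and its kernel vertical. Since the iteration has stopped, $Q_\Pi$ annihilates
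vertical vectors, so $\mathsf T(u,v)=0$ if either argument is vertical. The
symmetric matrix $\nabla_u\Pi$ interchanges the horizontal and vertical
spaces, so $\mathsf T$ also vanishes on horizontal pairs. Thus $\mathsf T=0$.
For horizontal $u$ and vertical $v$ this reads $\Pi(\nabla_u\Pi)v=0$, and
hence $\nabla_u\Pi=0$ for horizontal $u$.

The connection $\Pi\,\mathrm d$ on the horizontal bundle has curvature
$\mathsf R(u,v)=\Pi(\nabla_u\Pi\,\nabla_v\Pi-\nabla_v\Pi\,\nabla_u\Pi)$, which
vanishes if $u$ or $v$ is horizontal. The form $\mathsf T$ is the covariant
exterior derivative of $\Pi\dd z$. Differentiating $\mathsf T=0$ gives the
Bianchi identity
\[
 \mathsf R(u,v)\Pi w+\mathsf R(v,w)\Pi u+\mathsf R(w,u)\Pi v=0,
\]
so $\mathsf R(u,v)=0$ for vertical $u,v$ as well. There is therefore a local
parallel orthonormal horizontal frame $N_1,\ldots,N_r$. We have
$\mathrm d(N_a\cdot\mathrm dz)=N_a\cdot\mathsf T=0$, so locally
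$N_a=\nabla y_a$. Since $\nabla F$ is horizontal, $F$ is locally a function of
$y$, and $y$ is a Euclidean reduction.

If $d\ge4$, then $R_\Pi$ also annihilates vertical vectors. Hence
$\nabla_u\Pi=0$ for every $u$, the $N_a$ are constant, and $y$ may be taken
linear.
\end{proof}

\section{Integration by parts with the observed field held fixed}
\label{app:ibp}

For a reduction $y$, put $N_a=\nabla y_a$ and $H_a=\nabla^2y_a$. The first
lemma is a case of the curvature formula of \citet{ONeill1966}.

\begin{lemma}\label{lem:hessians}
For a Euclidean reduction, $H_aN_b=0$ and $H_aH_b=H_bH_a$ for all $a,b$.
\end{lemma}

\begin{proof}
Differentiating $N_a\cdot N_b=\delta_{ab}$ gives $H_aN_b=-H_bN_a$. Thus
$N_c\cdot H_aN_b$ is antisymmetric in $(a,b)$ and symmetric in $(b,c)$, so it
vanishes. Let $t=\nabla^3y_a(N_a,N_b,N_b)$. Differentiating $H_aN_a=0$ along
$N_b$ gives $t=-|H_aN_b|^2$, while differentiating $N_b\cdot H_aN_b=0$ along
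$N_a$ gives $t=2|H_aN_b|^2$. Hence $H_aN_b=0$. Differentiating once more shows
that $H_aH_b=-\nabla^3y_a(N_b,\cdot,\cdot)$ is symmetric.
\end{proof}

Assume now the hypotheses of Proposition~\ref{prop:hidden}. If the reduction
is not linear, then $d\le3$ and $\nu>d/2$, and we choose
\[
 d/2<\kappa<\sigma<\nu,\qquad \sigma+\kappa>m,
\]
with $\kappa<1$ if $d=1$ and $\kappa<2$ if $d=2,3$. If it is linear, take any
$0<\sigma<\nu$. Choose an even integer $p$ and a number $\sigma'$ with
$\sigma+d/p<\sigma'<\nu$. Let $E$ be the separable Besov space of
$\R^q$-valued functions with
\[
 \|z\|_E^p=\sum_j2^{j\sigma'p}\|\Delta_jz\|_{L^p}^p<\infty .
\]
Then $E\subset\Cc^\sigma$, $Z\in E$ almost surely, and $\|z\|_E^p$ is a
continuous polynomial on $E$. The Cameron--Martin space $\mathsf H$ of $Z$ is
$H^m$, with squared norm $\sum_k|\hat z(k)|^2/f_k$. Let $\mathcal Y_B$ be
generated by $\mathcal G$ and $Z|_{\TT\setminus B}$. Conditional expectations
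below are taken under a regular conditional law.

\begin{lemma}\label{lem:ibp}
Let $z_0\in U$, and let $e$ be a unit vector orthogonal to every $N_a(z_0)$.
There is $\epsilon>0$ with the following property. Let $R>0$, and let $\mu$ be
a finite signed measure on $\TT$ that is nonnegative near $s_0$ and has $s_0$
in its support. Put $\bar Z=\int Z\dd\mu$. There are random variables
$\beta\in[0,1]$, $\bar V\in\R^q$ and $\Theta\in L^2$ such that
\[
 \beta=1\ \text{ on }\ \{\|Z\|_E\le R,\ |Z(s_0)-z_0|\le\epsilon\},\qquad
 |\bar V-\beta e|\le\beta/2,
\]
and, almost surely, for all $g\in C_c^1(\R^q)$,
\begin{equation}\label{eq:ibp}
 \E\{\nabla g(\bar Z)\cdot\bar V\mid\mathcal Y_B\}
 =\E\{g(\bar Z)\,\Theta\mid\mathcal Y_B\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: localization.}
Let $\Pi$ be the projection onto the span of the $N_a$, and let $P=I_q-\Pi$.
Choose $\epsilon$ so that the closed ball of radius $3\epsilon$ about $z_0$
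lies in $U$ and $|Pe-e|\le1/4$ on it. Extend $y$ and $P$ from this ball to
smooth compactly supported functions. Let
$\beta(z)=\beta_1(\|z\|_E^p)\beta_2\{z(s_0)\}$, with smooth cutoffs, equal one
on the stated set and vanish unless $\|z\|_E<2R$ and $|z(s_0)-z_0|<2\epsilon$.
Shrinking $B$ only enlarges $\mathcal Y_B$. We may thus assume that $\mu\ge0$
on $B$ and that the support of $\beta$ lies in the open set
\[
 \mathcal O=\{z\in E:\|z\|_E<3R,\ \textstyle\sup_B|z-z_0|<3\epsilon\}.
\]
Fix $0\le\theta\in C_c^\infty(B)$ with $\int\theta\dd\mu=1$. For a linear
reduction, take $V=\eta=\theta e$ and $\Kk=0$, and go to Step 5.

\emph{Step 2: the vector field.}
Choose smooth functions $\chi_j$ supported in $B$, equal to one at distance at
least $2^{-j}$ from $\TT\setminus B$, with
$|\partial^\alpha\chi_j|\le C_\alpha2^{j|\alpha|}$. Put
$T_a^Ju=\sum_{j\ge J}\chi_jS_{j-3}a\,\Delta_ju$, which vanishes off $B$. By
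(P4), for $0<t'\le t$,
\begin{equation}\label{eq:small}
 \|T_a^Ju\|_{t'}\le C2^{-J(t-t')}\|a\|_\infty\|u\|_t .
\end{equation}
Suppose that $a\in\Cc^{t'}$ vanishes off $B$ and that $t'$ is not an integer.
Then $|a(s)|\le C\|a\|_{t'}\dist(s,\TT\setminus B)^{t'}$, so
$|\partial^\alpha S_{j-3}a|\le C2^{j(|\alpha|-t')}\|a\|_{t'}$ on the support
of $1-\chi_j$. By (P4) again,
\begin{equation}\label{eq:local}
 \|T_a^Ju-T_au\|_{t+t'}\le C_J\|a\|_{t'}\|u\|_t .
\end{equation}

Fix $z\in\mathcal O$, and evaluate $P,\Pi,N_a,H_a$ at $z(s)$. For a matrix
$X$, put $X^\sharp=PX\Pi+\frac12PXP$. For an $\R^q$-valued $\eta\in\Cc^\kappa$
vanishing off $B$, define matrix fields
\[
 Lu=(\nabla_uP)\eta,\qquad G_0=-(L+L\tp)^\sharp,\qquad K=L+G_0,\qquad
 G_i=-2m(\partial_iK)^\sharp\quad(1\le i\le d).
\]
If $d=1$, set $G_1=0$ instead. These fields are linear in $\eta$ and vanish
off $B$. We have $G_0,K\in\Cc^\kappa$, $G_i\in\Cc^{\kappa-1}$, and $PG_i=G_i$
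for $0\le i\le d$. Let $\mathcal R_i$ be the Fourier multiplier
$-\ii l_i/|l|^2$, set to zero at $l=0$. It maps $\Cc^\sigma$ to
$\Cc^{\sigma+1}$. We solve
\begin{equation}\label{eq:eta}
 \eta=\theta e+T^J_{G_0}z+\sum_{i=1}^dT^J_{G_i}\mathcal R_iz,
 \qquad\text{and set}\qquad V=P\eta .
\end{equation}
By \eqref{eq:small}, the linear operator acting on $\eta$ on the right has
norm $O(2^{-J(\sigma-\kappa)})$ on $\Cc^\kappa$, uniformly in
$z\in\mathcal O$. For large $J$, a Neumann series therefore gives a solution
with
\begin{equation}\label{eq:close}
 \mu(B)\,\|\eta-\theta e\|_\infty\le1/4 .
\end{equation}
Equations \eqref{eq:small} and \eqref{eq:local} show that $\eta\in\Cc^\sigma$
and that $\eta-T_{G_0}z-\sum_iT_{G_i}\mathcal R_iz\in\Cc^{\sigma+\kappa}$.
Decompose the product $P\eta$ by (P1), expand $P(z)$ by (P3), and compose the
paraproducts by (P2). This yields
\begin{equation}\label{eq:V}
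 V-\Kk z\in\Cc^{\sigma+\kappa}\subset\mathsf H,\qquad
 \Kk=T_K+\sum_{i=1}^dT_{G_i}\mathcal R_i .
\end{equation}
Each operation used is bounded multilinear, a smooth composition, the inverse
of an operator close to the identity, or the remainder in (P3). Hence $K$,
$G_i$ and $V-\Kk z$ are smooth functions of $z\in\mathcal O$ in the stated
spaces, with bounded derivatives of every order.

\emph{Step 3: two algebraic identities.}
We claim that
\begin{equation}\label{eq:algebra}
 K\tp=-K,\qquad\text{and, if }d=2,3,\qquad
 M_i:=m\,\partial_iK+G_i\ \text{ is symmetric}.
\end{equation}
If $X\tp=\pm X$, then $X^\sharp\pm(X^\sharp)\tp=X-\Pi X\Pi$. In particular,
$K+K\tp=\Pi(L+L\tp)\Pi$. Differentiating $N_a\tp P=0$ gives $L\tp N_a=-H_aV$,
so
\[
 N_b\cdot(L+L\tp)N_a=-V\cdot\nabla(N_a\cdot N_b)=0,
\]
because the reduction is transnormal and $V$ is tangent to the level sets of
$y$. Thus $K$ is antisymmetric. Since $G_0\tp N_a=0$, we also have
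$KN_a=H_aV$.

Next, $M_i-M_i\tp=2m\,\Pi(\partial_iK)\Pi$. Differentiate $KN_a=H_aV$ in
$s_i$, and use $N_b\cdot H_aV=0$ from Lemma~\ref{lem:hessians}:
\begin{align*}
 N_b\cdot(\partial_iK)N_a
 &=N_b\cdot\partial_i(H_aV)-N_b\cdot KH_a\partial_iz\\
 &=-H_b\partial_iz\cdot H_aV+H_bV\cdot H_a\partial_iz=0 .
\end{align*}
The last equality holds because the Hessians commute. This proves
\eqref{eq:algebra}.

\emph{Step 4: the symmetric part of $\Kk$ is Hilbert--Schmidt.}
Put $w(n)^2=|\hat K(n)|^2+\jb n^{-2}\sum_{i\ge1}|\hat G_i(n)|^2$. In the
orthonormal Fourier basis of the complexification of $\mathsf H$, and with
$n=k-l$, the matrix blocks of $\Kk$ are
\[
 \Kk_{kl}=\vartheta(n,l)\sqrt{f_l/f_k}\,
 \Bigl\{\hat K(n)-\ii\sum_{i\ge1}\hat G_i(n)\,l_i/|l|^2\Bigr\}.
\]
Here $\vartheta\in[0,1]$ vanishes unless $l\ne0$ and $|n|\le|l|/2$, and equals
one if $|l|\ge8$ and $|n|\le|l|/16$. In particular, $|\Kk_{kl}|\le Cw(n)$.
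Where $\vartheta\ne0$, \eqref{eq:fk} gives
\[
 \sqrt{f_l/f_k}=1+m\,n\cdot l/|l|^2+O(\jb n^2/|l|^2).
\]
Let $d=2,3$, $|l|\ge16$ and $|n|\le|l|/32$. Up to errors
$O\{w(n)\jb n^2/|l|^2\}$,
\[
 \Kk_{kl}=\hat K(n)-\ii\sum_i\hat M_i(n)\frac{l_i}{|l|^2},\qquad
 (\Kk^*)_{kl}=\hat K(n)\tp+\ii\sum_i\hat M_i(n)\tp\frac{l_i}{|l|^2},
\]
where the adjoint is taken in $\mathsf H$. The displayed terms cancel by
\eqref{eq:algebra}. For the remaining pairs $(n,l)$ the bound $Cw(n)$
suffices, and so for all $k,l$,
\[
 |(\Kk+\Kk^*)_{kl}|\le Cw(n)\,(\jb n/\jb l)^2\,\mathbf 1_{\{|n|\le|l|\}} .
\]
For $d=1$, antisymmetry of $K$ alone gives this bound with exponent one. In
both cases twice the exponent exceeds $d$. Summing first over $l$ yields
\begin{equation}\label{eq:HS}
 \|\Kk+\Kk^*\|_{\mathrm{HS}}^2\le C\sum_n\jb n^dw(n)^2 .
\end{equation}

We also need a trace bound. Fix $d/2<\kappa'<\kappa$, and let $\mathsf G$ be
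the Hilbert space of all tuples $c=(K,G_1,\ldots,G_d)$ with squared norm
$\sum_n\jb n^{2\kappa'}w(n)^2$. The tuples of Step 2 belong to $\mathsf G$.
The operator $\Kk_c$ defined as in \eqref{eq:V} has norm at most
$C\sum_nw(n)$, both on $\mathsf H$ and from $E$ to $C(\TT)$. Indeed, a
coefficient of frequency $n$ acts only on blocks $\Delta_j$ with
$2^j\ge4|n|$. Thus $\sum_i\|\Kk_{c_i}\|^2<\infty$ for the real trigonometric
orthonormal basis $(c_i)$ of $\mathsf G$. Let $\tilde Z$ be an independent
copy of $Z$. For a bounded linear map $A:E\to\mathsf G$, put
\[
 \tau(A)=\E(\Kk_{A\tilde Z}\tilde Z)=\sum_i\Kk_{c_i}h_i,\qquad
 h_i=\E\{\langle A\tilde Z,c_i\rangle_{\mathsf G}\,\tilde Z\}\in\mathsf H .
\]
Since $\sum_i\|h_i\|_{\mathsf H}^2=\E\|A\tilde Z\|_{\mathsf G}^2$,
Cauchy--Schwarz gives $\|\tau(A)\|_{\mathsf H}\le C\|A\|$.

\emph{Step 5: the divergence.}
Put $c(z)=\beta(z)(K,G_1,\ldots,G_d)$, extended by zero outside $\mathcal O$,
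and define
\[
 S(z)=\Kk_{c(z)}+\Kk_{c(z)}^*,\qquad
 h(z)=\beta(z)V-\Kk_{c(z)}z+\tau\{Dc(z)\}.
\]
In the linear case, set $S=0$ and $h=\beta\theta e$. By Steps 2--4, $S$ and
$h$ are smooth maps on $E$, bounded together with all their derivatives, with
values in the Hilbert--Schmidt operators and in $\mathsf H$, respectively.

If $\ell:E\to E^*$ is bounded and smooth with bounded derivative, then
$\E\{\ell(Z)Z\}=\E\{D\ell(Z)[\tilde Z]\tilde Z\}$. This follows by
differentiating, at $t=0$, the identity
$\E\{\ell(Z\cos t+\tilde Z\sin t)(\tilde Z\cos t-Z\sin t)\}=0$. Let $\Phi$ be
a smooth function, bounded with all its derivatives, of finitely many
integrals of $Z$ against finite measures. Apply the formula to
$\ell(z)=D\Phi(z)\Kk_{c(z)}$. The Hessian $\nabla^2\Phi$ on $\mathsf H$ is
symmetric and of finite rank, so we obtain
\[
 \E\{D\Phi(Z)[\beta V]\}
 =\tfrac12\E\langle\nabla^2\Phi,S(Z)\rangle_{\mathrm{HS}}
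 +\E\langle\nabla\Phi,h(Z)\rangle_{\mathsf H}.
\]

A bounded multilinear map from $E$ to a Hilbert space is Hilbert--Schmidt on
$\mathsf H$, its squared norm being its second moment on independent copies of
$Z$. Hence $S(Z)$ and $h(Z)$ belong to the Malliavin--Sobolev spaces
$\mathbb D^{2,2}$ and $\mathbb D^{1,2}$. The adjoint $\delta^k$ of the $k$th
Malliavin derivative maps $\mathbb D^{k,2}(\mathsf H^{\otimes k})$
continuously into $L^2$, and $\delta^ku=0$ almost surely on $\{u=0\}$ for $u$
in that space \citep[Sections 1.3 and 1.5]{Nualart2006}. Therefore
\begin{equation}\label{eq:divergence}
 \E\{D\Phi(Z)[\beta V]\}=\E(\Phi\,\Theta),\qquad
 \Theta=\tfrac12\delta^2S(Z)+\delta h(Z)\in L^2,
\end{equation}
and $\Theta=0$ almost surely on $\{Z\notin\mathcal O\}$.

\emph{Step 6: conditioning.}
Set $\bar V=\beta\int V\dd\mu$. The bound $|Pe-e|\le1/4$ and \eqref{eq:close}
give $|\bar V-\beta e|\le\beta/2$. Take $\Phi=X\,g(\bar Z)$ in
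\eqref{eq:divergence}, where $g\in C_c^\infty$ and $X$ is a smooth function,
bounded with its derivatives, of finitely many variables $y\{Z(s)\}$, $s\in B$,
and $Z(s)$, $s\notin B$. Since $V=0$ off $B$ and $N_a\cdot V=0$, we have
$DX[\beta V]=0$. Thus
\[
 \E\{X\,\nabla g(\bar Z)\cdot\bar V\}=\E\{X\,g(\bar Z)\,\Theta\}.
\]
By the monotone class theorem, this holds for every bounded measurable
function $X$ of those variables. On $\{Z\in\mathcal O\}$ we have
$Y(s)=\varphi[y\{Z(s)\}]$ for $s\in B$, and off that event $\bar V$ and
$\Theta$ vanish. The identity therefore holds for every bounded
$\mathcal Y_B$-measurable $X$. Taking a countable family of functions $g$
dense in $C_c^1$ gives \eqref{eq:ibp}.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Recovery by quadratic covariation}

\begin{proof}[Proof of Proposition~\ref{prop:sitewise}]
Let $r\ge1$ be the largest dimension spanned by the gradients of
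$\mathcal A_F$ at a point, and choose $y_1,\ldots,y_r\in\mathcal A_F$
attaining it. If $r<q$, then near that point $F$ and all $\Gamma(y_a,y_b)$ are
functions of $y$, so $y$ is a transnormal reduction. Conversely, given a
transnormal reduction, every element of $\mathcal A_F$ is locally a function
of it. The gradients then span fewer than $q$ dimensions on an open set, and
everywhere by analyticity.

Suppose $r=q$, and let $Z,Z'$ match. Work on the dense open set of sites where
both paths lie in the region where $F$ is analytic and $Dy$ is invertible.
Lemma~\ref{lem:symbols}(a), applied repeatedly to relations of order zero,
gives $a(Z)=a(Z')$ for all $a\in\mathcal A_F$. Near any such site it follows
that $Z'=g(Z)$, where $g$ is a local analytic diffeomorphism with
$y\circ g=y$. By Lemma~\ref{lem:symbols}(c), $a\circ g=a$ for all
$a\in\mathcal A_F$. In particular, $Dy\,Dy\tp$ takes the same value at $z$ and
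$g(z)$. Together with $Dy\{g(z)\}Dg(z)=Dy(z)$, this makes $Dg$ orthogonal. So
$g$ is locally a rigid motion. The identity $F\circ g=F$ extends by
analyticity, and $g\in\Sym(F)$. If this group is trivial, continuity gives
$Z'=Z$ on $D$.
\end{proof}

\subsection{Nonrecovery}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Apply Lemma~\ref{lem:ibp} with $\mu=\delta_{s_0}$. Fix $g\in C_c^1$ with
$\nabla g(0)=e$. For any $x_0\in\R^q$, insert $n^{-1}g\{n(\cdot-x_0)\}$ in
\eqref{eq:ibp} and let $n\to\infty$. Since $e\cdot\bar V\ge\beta/2$, almost
surely
\[
 \E(\beta\,\mathbf 1_{\{Z(s_0)=x_0\}}\mid\mathcal Y_B)=0
 \qquad\text{for all }x_0 .
\]
Let $R\to\infty$ through the integers, and cover $U$ by countably many of the
balls $\{|z-z_0|<\epsilon\}$. The conditional law of $Z(s_0)$ given
$\mathcal Y_B$ then has no atom in $U$. The conditional law given a smaller
$\sigma$-field is a mixture of these laws and has the same property.

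Now take $\overline B\subset D$, and let $Z,Z'$ be conditionally independent
copies given $\mathcal Y_B$. They match, agree off $B$, and differ at $s_0$
almost surely on the event $\{Z(s_0)\in U\}$, which has positive probability.
The values of $Z$ at $q+1$ fixed sites in $D\setminus B$ are almost surely
affinely independent. A rigid motion with $Z'=gZ$ would therefore be the
identity, which is impossible on that event.
\end{proof}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $F$ has a $d$-reduction, Proposition~\ref{prop:hidden} applies, since
$\nu>3>d/2$ when $d\le3$. Suppose that it has none, and let $Z,Z'$ match.

We first show that $Z'=g(s)Z$ on a dense open set, with $g(s)$ a locally
constant rigid motion. For $d=1$ this is Proposition~\ref{prop:sitewise}. For
$d\ge2$, differentiating $F(Z)=F(Z')$ shows that $\nabla F\,\nabla F\tp$ is
shared. By Lemmas~\ref{lem:range} and~\ref{lem:step}, every projection in the
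iteration of Remark~\ref{rem:test} is shared. Lemma~\ref{lem:fixed} gives
$\Pi_\star=I_q$, and the last assertion of Lemma~\ref{lem:step} applies.

It remains to show that $g(s)$ is constant. Let $\mathcal J(s)$ be the
$q\times n$ matrix with columns $\partial^\alpha Z(s)$, $1\le|\alpha|\le q+1$,
and define $\mathcal J'$ from $Z'$. Both are of class $C^1$ because $\nu>q+2$,
and $n\ge q+d$. By Bulinskaya's lemma, an $\R^n$-valued $C^1$ random field
with uniformly bounded one-point densities, indexed by fewer than $n$
parameters, almost surely has no zero \citep[Proposition~6.11]{AW2009}. Apply
this in local charts to $(s,u)\mapsto\mathcal J(s)\tp u$, with $|u|=1$, which
has $d+q-1$ parameters. It follows that $\mathcal J$ has rank $q$ throughout
$D$.

The matrix $O=\mathcal J'\mathcal J\tp(\mathcal J\mathcal J\tp)^{-1}$ is
therefore $C^1$ on $D$. On the dense open set it equals the linear part of
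$g(s)$. Its derivative vanishes there, hence everywhere, and $O$ is constant
because $D$ is connected. The same argument applies to $Z'-OZ$. Thus $Z'=gZ$
for a single rigid motion $g$. Finally, Lemma~\ref{lem:symbols}(c) applied to
$F\circ g-F\in\Mm$ shows that $g\in\Sym(F)$.
\end{proof}

For $d\ge2$, this argument uses the absence of a $d$-reduction only to obtain
$\Pi_\star=I_q$. Together with Proposition~\ref{prop:hidden}, it proves the
equivalence in Remark~\ref{rem:test}.

\subsection{Prediction outside the sampled domain}

\begin{proof}[Proof of Corollary~\ref{cor:prediction}]
We first work on $\R^d$. The latent kriging predictors converge almost surely
to $\hat Z=\E\{Z(s_\star)\mid Z|_D\}$. Their weights converge in
$H^{-m}(\R^d)$ to a distribution $w$ supported in $\overline D$. As
$w\ne\delta_{s_\star}$, the limiting kriging variance $v$ is positive. Put
$\Psi(x)=\E F(x+\sqrt v\,G)$, with $G\sim N_q(0,I_q)$. By martingale
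convergence, $\MSPEO$ has a positive limit and
\[
 \MSPEN-\MSPEO\longrightarrow\E\Var\{\Psi(\hat Z)\mid\mathcal G\}.
\]

For (a), take copies that are conditionally independent given $\mathcal G$.
Then $Z'=gZ$ on $D$ with $g$ orthogonal, so $\hat Z'=g\hat Z$ and
$\Psi(\hat Z')=\Psi(\hat Z)$. The conditional variance vanishes. For $F=|z|^2$
the symmetry group is $O(q)$ and there is no linear reduction, so
Theorem~\ref{thm:main} applies.

For (b), we have $\Psi(x)=|x|^2+qv$. Suppose that $|\hat Z|^2$ is
$\mathcal G$-measurable. The function $u=\rho*(\delta_{s_\star}-w)\in H^m$ is
nonzero, and it vanishes on $D$ by the kriging equations. On $D$, the
distribution $w$ is a constant multiple of $(\ell_0^{-2}-\Delta)^mu$. It is
smooth there, because the kernel of this operator is smooth off the origin.
For noninteger $m$ the operator is antilocal: if a function in its $L^2$
domain and its image both vanish on a nonempty open set, then the function is
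zero \citep{SG1965,Murata1973}. Applied to mollifications of $u$, this shows
that $w(s_0)\ne0$ for some $s_0\in D$. Replacing $(w,\hat Z)$ by its negative
if necessary, assume $w(s_0)>0$.

Take a small ball $B$ about $s_0$, and $\chi\in C_c^\infty(D)$ equal to one
near $\overline B$. Let $\mu=\chi w\dd s$. Then $\hat Z=Z_0+\bar Z$, where
$Z_0$ corresponds to $(1-\chi)w$. Mollifying this distribution shows that
$Z_0$ is determined by the values of $Z$ outside $B$ in a neighbourhood of
$\overline D$. In the periodic representation, $Z_0$ is therefore
$\mathcal Y_B$-measurable.

Apply Lemma~\ref{lem:ibp} to the reduction $|z|$, with any $z_0\ne0$ and a
unit vector $e\perp z_0$. Let $0\le b\in C_c^1(\R^q)$ be supported in
$\{|x-e|<1/4\}$, with $b(e)>0$. Conditionally on $\mathcal Y_B$, both $Z_0$
and $|\hat Z|^2$ are constants, so in \eqref{eq:ibp} we may take
\[
 g(x)=\bigl(|Z_0+x|^2-|\hat Z|^2\bigr)\,b(Z_0+x).
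\]
Then $g(\bar Z)=0$ and $\nabla g(\bar Z)=2b(\hat Z)\hat Z$. Since
$\hat Z\cdot\bar V\ge\beta/8$ whenever $b(\hat Z)>0$, we obtain
$\E\{\beta\,b(\hat Z)\}=0$. But $w$ is not a multiple of $\delta_{s_0}$, so
$(\hat Z,Z(s_0))$ is a nondegenerate Gaussian vector. The expectation is
therefore positive for large $R$, a contradiction.
\end{proof}

\end{document}
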